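# The trade-off between sensitivity of a depth function and bias of its depth-weighted L-statistic at the normal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth function with a small influence function is usually regarded as a good basis for a depth-weighted L-statistic. Here it is asked how small the maximum bias of the statistic can be when the sensitivity of its weights is prescribed. The setting is the $d$-variate standard normal model with contamination $\varepsilon\le 1/3$. The weights lie in $[0,1]$, and their average over the uncontaminated part must stay above a small fixed constant. For weights that are $\Lambda$-Lipschitz in total variation, with $\Lambda$ above an absolute constant, the least maximum bias is
$$\varepsilon\sqrt{d/(1+\varepsilon\Lambda)},$$
up to constant factors and an additive constant. Thus, at fixed $\varepsilon$, a bias bounded in $d$ requires weights whose sensitivity grows linearly in $d$. The lower bound involves only the influence of a point on its own weight, which has to be large and negative. For the spatial, simplicial, and halfspace depths with nondecreasing weight functions it is never negative. The optimal order is attained by similarity invariant depths with convex contours, whose L-statistics can be taken asymptotically normal at the model, with efficiency at least $1-2/d$.

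**Keywords:** depth function; influence function; L-statistic; maximum bias; relative efficiency; Steiner point

**AMS Subject Classification:** Primary 62G35; Secondary 62H12

## 1. Introduction

A depth function ranks multivariate observations from the center outward. Averaging them with weights that increase with depth gives a depth-weighted L-statistic, or DL-statistic (Liu, 1990, and Zuo, Cui, and He, 2004). Depth-trimmed means and the Stahel-Donoho estimator are examples.

Dang, Serfling, and Zhou (2009) show that the spatial, simplicial, and generalized Tukey depths have bounded influence functions (IFs), and they carry these over to the corresponding DL-statistics. They also find that the efficiency of spatial DL-statistics at the normal model approaches 1 as the dimension grows. Their work invites a question. *Does a less sensitive depth give a more robust DL-statistic, and what is the least maximum bias attainable at a given sensitivity?* We answer it at the standard normal model, for weights that retain a fixed share of the uncontaminated population. In high dimension the two kinds of robustness are opposed. At a fixed contamination level, the least bias falls from order $\sqrt d$ to order 1 as the permitted sensitivity rises from order 1 to order $d$.

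Several earlier results are close. Zuo, Cui, and Young (2004) treat the maximum bias of projection DL-statistics. Bias of order $\varepsilon\sqrt d$ is known for particular procedures, such as the spatial median and trimming by distance (Lai, Rao, and Vempala, 2016, and Diakonikolas *et al.*, 2019). On the other hand, Tukey's median has dimension-free bias (Chen and Tyler, 2002), as do certain algorithmically reweighted means (Diakonikolas *et al.*, 2019; see also Oliveira, Rico, and Thompson, 2026). He and Simpson (1993) show that the bias curve of a locally linear estimator has slope at least of order $\sqrt d$ at zero, which gives no bound at fixed $\varepsilon$. Iverson, Kamath, Mouzakis, and Smith (2026) give lower bounds for the sensitivity of the value of an estimator, rather than of its weights. To our knowledge, the dependence of the attainable bias on the sensitivity of the weights has not been studied.

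Section 2 gives the lower bound and specializes it to familiar depths. Section 3 constructs depths that attain its order and evaluates their efficiency. All proofs are in the Appendix.

## 2. Bias forced by an insensitive depth

Throughout, $d\ge2$, $0<\varepsilon\le1/3$, $\Phi=N(0,I_d)$, and $Z\sim\Phi$. The letters $c$ and $C$ denote positive absolute constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. We write $\|F-G\|=\sup_A|F(A)-G(A)|$.

A depth $D$ and a weight function $W$ with values in $[0,1]$ define the weight $w(x,F)=W(D(x,F))$ and the DL-functional
$$L(F)=\frac{\int x\,w(x,F)\,F(dx)}{\int w(x,F)\,F(dx)}.$$
Its *maximum bias* is
$$B(\varepsilon)=\sup_{F\in\mathcal N_\varepsilon}\|L(F)\|,\qquad \mathcal N_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon H: H\text{ any distribution}\},$$
with $B(\varepsilon)=\infty$ if $L$ is undefined somewhere on $\mathcal N_\varepsilon$. For finitely supported $H$, we assume that $w$ is jointly measurable in $x$ and the atoms of $H$.

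Three characteristics of $w$ on $\mathcal N_\varepsilon$ will be used. The *sensitivity* $\Gamma$ is the least constant such that
$$|w(x,F)-w(x,G)|\le\Gamma\,\|F-G\|,\qquad x\in\mathbb R^d,\quad F,G\in\mathcal N_\varepsilon .$$
It is a uniform version of the gross error sensitivity of the weight. The *self-sensitivity* $\gamma$ is the least nonnegative constant such that
$$w\big(z,(1-h)F+h\delta_z\big)\ge w(z,F)-\gamma h \tag{1}$$
whenever both distributions lie in $\mathcal N_\varepsilon$. It corresponds to the negative part of $\mathrm{IF}(z;w(z,F),F)$, and $\gamma\le\Gamma$. The *retention* and its value at the model are
$$\kappa=\inf_{F\in\mathcal N_\varepsilon}\int w(x,F)\,\Phi(dx),\qquad \kappa_0=\int w(x,\Phi)\,\Phi(dx).$$

### 2.1. *A general lower bound*

No invariance, convexity, or differentiability is required in the following result.

**Theorem 2.1:** *Let $w$ take values in $[0,1]$, with $\gamma<\infty$.*

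*(i) If $\kappa>0$, then*
$$B(\varepsilon)\ \ge\ \frac{\kappa\varepsilon}{2}\sqrt{\frac{d}{1+2\varepsilon\gamma/\kappa}}\;-\;1 .$$
*(ii) In all cases,*
$$B(\varepsilon)\ \ge\ (\kappa_0-\gamma\varepsilon)\,\varepsilon\sqrt d-\min\{1,(\Gamma+2)\varepsilon\}.$$

Note that:

(1) By (i), a bound $B(\varepsilon)\le K$ forces
$$\gamma\ \ge\ \frac{\kappa^3\varepsilon d}{8(K+1)^2}-\frac{\kappa}{2\varepsilon}.$$
For fixed $K$, $\kappa$, and $\varepsilon$, some point must therefore *lose* weight, at a rate of order $d$, when mass is added at that point.

(2) The contamination in the proof consists of about $1+\varepsilon\gamma/\kappa$ equal atoms placed at independent draws from $\Phi$. Given the other atoms, each one is a typical point, and its own mass is too small to remove its weight. The atoms are nearly orthogonal, so their contributions cannot cancel. The leave-one-out step is akin to the stability arguments of Bousquet and Elisseeff (2002) and the tracing arguments of Dwork *et al.* (2015).

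(3) Some condition on retention is necessary. Trimming at halfspace depth $1/4$ gives $\gamma=0$ and $B(1/8)<1.1$ in every dimension, since all retained points have norm below $1.1$. However, it has $\kappa_0\le P(\|Z\|\le0.68)$, which decays faster than exponentially in $d$.

### 2.2. *The spatial, simplicial, and generalized Tukey depths*

The spatial depth is $1-\|E_FS(x-X)\|$, where $S(x)=x/\|x\|$ and $S(0)=0$. The simplicial depth is the probability that $x$ lies in the closed convex hull of $d+1$ independent observations. The halfspace depth is the infimum of the probabilities of closed halfspaces containing $x$. The generalized Tukey depth is $1/(1+O_g(x,F))$, where
$$O_g(x,F)=\sup_{\|u\|=1}E_F\,g\!\left(\frac{u^T(x-X)}{\mathrm{MAD}(u^TX)}\right).$$

**Theorem 2.2:** *(i) For the spatial, simplicial, and halfspace depths and every nondecreasing $W$, we have $\gamma=0$ and*
$$B(\varepsilon)\ge\kappa_0\,\varepsilon\sqrt d-1 .$$
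*(ii) Let $g$ be odd, bounded, and Lipschitz, with $yg'(y)$ bounded, and let $W$ have Lipschitz constant $K_W$. For the generalized Tukey depth, $\Gamma\le C_gK_W$ with $C_g$ depending only on $g$, and*
$$B(\varepsilon)\ge\frac{\kappa_0}{2}\min\Big\{\varepsilon,\frac{\kappa_0}{2C_gK_W}\Big\}\sqrt d-1 .$$

*Comparison with the IF analysis*

Dang, Serfling, and Zhou (2009, Theorem 2.1(ii)) observe that mass added at a point other than the spatial median raises the spatial depth of that point. This is the property behind (i), and no steepness of $W$ overcomes it. Their preferred weight function $W_e$ equals 1 above the median depth, so $\kappa_0\ge1/2$. The resulting spatial DL-statistic has bias at least $\varepsilon\sqrt d/2-1$, however $W_e$ is truncated below that median.

## 3. Application to DL-statistics with bias of least order

We now show that the order in Theorem 2.1 is attained. The depth will be a radial function about a pilot center, multiplied by a logistic factor that tilts it away from the contamination.

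### 3.1. *A family of depth functions*

Let $F$ have no atom of mass $1/2$ or more and not be concentrated on a line. Fix $\lambda\ge1$ and $0\le\alpha\le1$.

Let $m_u(F)$ be the median of $u^TX$, taking the midpoint if it is not unique. Put
$$O(x,F)=\sup_{\|u\|=1}|u^Tx-m_u(F)|,\qquad K(F)=\{x:O(x,F)\le2\min_{x'}O(x',F)\}.$$
Thus $O$ is the projection outlyingness without its scale factor, and $K(F)$ is compact and convex. Its *Steiner point* is
$$\theta(F)=d\int u\,\max_{x\in K(F)}u^Tx\;du,$$
where $du$ is the uniform probability on the unit sphere. The Steiner point of a compact convex set belongs to the set and is equivariant under similarities, that is, under translations, orthogonal maps, and scalar changes of scale (Schneider, 2014).

Define the scale $\sigma(F)>0$ as the unique solution of
$$\int \exp\big(-\|x-\theta(F)\|^2/\sigma^2\big)\,F(dx)=\tfrac12 .$$
The pilot center $T(F)$ is the point nearest to the spatial median $\mu_F$ in the closed ball of radius $\alpha\sigma(F)/\sqrt d$ about $\theta(F)$.

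**Lemma 3.1:** *For $F,G\in\mathcal N_\varepsilon$, we have $\|T(F)\|\le C(\varepsilon+\alpha)$, $\sigma(F)\asymp\sqrt d$, and*
$$\|T(F)-T(G)\|+|\sigma(F)-\sigma(G)|\le C\sqrt d\,\|F-G\| .$$

Write $y=(x-T(F))/\sigma(F)$, and let $v(F)$ minimize the strongly convex function
$$v\mapsto\frac{\|v\|^2}{2\lambda}+\int e^{-\|y\|^2}\log\big(1+e^{-v^Ty}\big)\,F(dx). \tag{2}$$
The depth is
$$D_{\lambda,\alpha}(x,F)=\frac{e^{-\|y\|^2}}{1+e^{v(F)^Ty}} .$$
Like the spatial depth, it is similarity invariant. It is strictly log-concave in $x$ and vanishes at infinity, so it has convex contours and decreases along rays from a unique deepest point. If $F$ is centrally symmetric, then $T(F)$ is the center and $v(F)=0$, so the center is the deepest point.

Several ingredients have precedents. Steiner points are a standard tool for Lipschitz selection (Przesławski and Yost, 1995), and Ben-Eliezer, Mikulincer, and Zadik (2022) apply them to halfspace depth regions in private estimation. Tilting weights toward a prescribed mean is the calibration method of Deville and Särndal (1992). The stabilizing effect of a quadratic penalty is analyzed by Bousquet and Elisseeff (2002).

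**Theorem 3.2:** *There are absolute constants $\kappa_1>0$ and $C_1\ge1$ such that the weight $w=D_{\lambda,\alpha}$ satisfies*

*(i) $\kappa\ge\kappa_1$;*

*(ii) $\Gamma\le C_1\min\{\lambda,d\}$;*

*(iii) $B(\varepsilon)\le C\big(\varepsilon+\alpha+\varepsilon\sqrt{d/(1+\varepsilon\lambda)}\,\big)$;*

*(iv) $B(\varepsilon)\le C(\varepsilon+\alpha)$ if $\lambda\ge d^{3/2}$.*

### 3.2. *The trade-off*

Let $B^*$ be the infimum of $B(\varepsilon)$ over translation invariant weights with values in $[0,1]$, retention $\kappa\ge\kappa_1$, and sensitivity $\Gamma\le\Lambda$.

**Theorem 3.3:** *Let $\Lambda\ge C_1$ and $b=\varepsilon\sqrt{d/(1+\varepsilon\Lambda)}$. Then*

*(i) $1+B^*\asymp1+b$;*

*(ii) $B^*\asymp b$ if $\Lambda\le c_1(\sqrt d+\varepsilon d)$, where $c_1>0$ is an absolute constant;*

*(iii) $B^*\asymp\varepsilon$ if $\Lambda\ge C_1d$.*

*The same holds if the infimum is restricted to similarity invariant depths with convex contours.*

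For fixed $\varepsilon$, this determines the order of $B^*$ for all $d$ and all $\Lambda\ge C_1$. It is $\max\{1,\sqrt{d/\Lambda}\}$, with constants depending on $\varepsilon$.

Two matters are left open. When $\varepsilon\to0$ and $\Lambda$ lies between the ranges in (ii) and (iii), the bias is bounded but its exact order is not determined. Also, the lower bounds cover affine invariant depths, but we do not know whether such depths can attain them. The construction is meant to establish attainability, and no claim is made about its computational cost.

### 3.3. *Efficiency of the DL-statistics*

The reduction in bias costs little efficiency in high dimension. Let $F_n$ be the empirical distribution of a sample $X_1,\dots,X_n$ from $\Phi$. Define $\sigma_0$ by $1+2/\sigma_0^2=2^{2/d}$, and put
$$\psi_1(z)=\frac{d}{E\|Z\|}\,S(z),\qquad \psi_2(z)=2^{1+2/d}\,z\,e^{-\|z\|^2/\sigma_0^2}.$$

**Theorem 3.4:** *Let $w=D_{\lambda,\alpha}$, with $d$, $\lambda$, and $\alpha>0$ fixed. For a constant $p\in(0,1)$ depending on $d$ and $\lambda$,*
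$$L(F_n)=\frac1n\sum_{i=1}^n\{(1-p)\psi_1(X_i)+p\,\psi_2(X_i)\}+o_p(n^{-1/2}).$$
*Hence $\sqrt n\,L(F_n)$ is asymptotically $N(0,VI_d)$, and its asymptotic relative efficiency (ARE) with respect to the sample mean satisfies*
$$\frac1V\ \ge\ \min\Big\{\frac{(E\|Z\|)^2}{d},\ \big[1-(1-2^{-2/d})^2\big]^{1+d/2}\Big\}\ \ge\ 1-\frac2d .$$

Table 1. Lower bound on the ARE, valid for all $\lambda\ge1$ and $0<\alpha\le1$.

| $d$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| ARE at least | 0.56 | 0.69 | 0.80 | 0.90 | 0.95 |

The choice $\alpha=\varepsilon$ preserves all the upper bounds of Theorem 3.3. Every member of the resulting family has a bounded summand in its expansion and ARE tending to 1 with $d$. Yet, as $\lambda$ varies, the bias at fixed $\varepsilon$ ranges from order $\sqrt d$ to order 1. Neither of those two criteria detects the difference.

## 4. Appendix: Proofs

**Proof of Theorem 2.1.** Assume $B(\varepsilon)<\infty$. For $1\le k\le d$, let $Z_1,\dots,Z_k$ be independent with law $\Phi$, and set
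$$F=(1-\varepsilon)\Phi+\frac\varepsilon k\sum_{j=1}^k\delta_{Z_j},\qquad w_j=w(Z_j,F),\qquad \bar w=\frac1k\sum_{j=1}^k w_j,\qquad a=E\bar w .$$
With $h=\varepsilon/k$, write $F=(1-h)F'+h\delta_{Z_1}$. Then $F'\in\mathcal N_\varepsilon$, and $F'$ is independent of $Z_1$. By exchangeability and (1),
$$a\ \ge\ E\int w(x,F')\,\Phi(dx)-\gamma h\ \ge\ \kappa-\gamma\varepsilon/k. \tag{3}$$
For $k=1$ we have $F'=\Phi$, so $\kappa$ may be replaced by $\kappa_0$.

Let $s_{\min}$ be the least singular value of the $d\times k$ matrix with columns $Z_j$. Gordon's inequality states that $Es_{\min}\ge\sqrt d-\sqrt k$ (Vershynin, 2012, Theorem 5.32). Since $s_{\min}$ is a 1-Lipschitz function of the entries, the Gaussian Poincaré inequality gives $\mathrm{Var}(s_{\min})\le1$. Also $\mathrm{Var}(\bar w)\le1/4$. Therefore
$$E(s_{\min}\bar w)\ge(\sqrt d-\sqrt k)\,a-\tfrac12. \tag{4}$$

Let $N=\int x\,w(x,F)\,F(dx)$. The denominator of $L(F)$ is at most 1, so $B(\varepsilon)\ge\|N\|$. We have
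$$\Big\|\sum_jw_jZ_j\Big\|\ge s_{\min}\sqrt k\,\bar w,\qquad \Big\|\int x\,w(x,F)\,\Phi(dx)\Big\|\le\sup_{\|u\|=1}E(u^TZ)_+<0.4 .$$
Taking expectations and using (4),
$$B(\varepsilon)\ \ge\ a\varepsilon\sqrt{d/k}-\tfrac32\varepsilon-0.4\ \ge\ a\varepsilon\sqrt{d/k}-1. \tag{5}$$

For (i), take $k=\max\{1,\lceil2\varepsilon\gamma/\kappa\rceil\}\le1+2\varepsilon\gamma/\kappa$. If $k>d$, the asserted bound is negative. Otherwise (3) gives $a\ge\kappa/2$, and (5) applies.

For (ii), take $k=1$. The bound with subtracted term 1 follows from (3) and (5). Next, $ES(Z_1)=0$ and $\|F-\Phi\|\le\varepsilon$, so
$$
\begin{aligned}
B(\varepsilon)\ge E\{S(Z_1)^TN\}
&=\varepsilon E(\|Z_1\|w_1)+(1-\varepsilon)E\!\int S(Z_1)^Tx\,\{w(x,F)-w(x,\Phi)\}\,\Phi(dx)\\
&\ge\varepsilon\big(a\sqrt d-\tfrac32\big)-\Gamma\varepsilon ,
\end{aligned}
$$
by (4). This gives the other bound. □

**Proof of Theorem 2.2.** (i) Let $F_h=(1-h)F+h\delta_z$. Directly from the definitions,
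$$1-D(z,F_h)=(1-h)^j\{1-D(z,F)\},$$
with $j=1$ for the spatial and halfspace depths and $j=d+1$ for the simplicial depth. Thus $\gamma=0$, and Theorem 2.1(ii) applies.

(ii) Let $F,G\in\mathcal N_\varepsilon$ and $\rho=\|F-G\|$. Under either distribution, the law of $u^TX$ dominates $(1-\varepsilon)N(0,1)$. Its median is therefore unique, and is at most the normal quantile of order $1/(2-2\varepsilon)$ in absolute value. If $m_u(G)>m_u(F)$, then, with $\varphi$ the univariate normal density,
$$\tfrac12\ \ge\ G\{u^Tx<m_u(G)\}\ \ge\ \tfrac12+\tfrac23\varphi(1)\{m_u(G)-m_u(F)\}-\rho .$$
Consequently
$$|m_u(F)|\le\min\{1,C\varepsilon\},\qquad |m_u(F)-m_u(G)|\le C\rho. \tag{6}$$

The same domination places the MAD in $[c,C]$. For a fixed center in $[-1,1]$, the preceding argument shows that the median absolute deviation changes by at most $C\rho$ between $F$ and $G$. Moving the center changes it by at most the distance moved. Hence the logarithms of the two MADs differ by at most $C\rho$, and
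$$|O_g(x,F)-O_g(x,G)|\le\big(2\sup|g|+C\sup|yg'(y)|\big)\rho .$$
Since $g$ is odd, $O_g\ge0$, and so $\Gamma\le C_gK_W$. Now apply Theorem 2.1(ii) at contamination level $\min\{\varepsilon,\kappa_0/(2C_gK_W)\}$, and use that $B$ is nondecreasing. □

The remaining proofs use a Gaussian identity. For $t\in\mathbb R^d$ and $s>0$, put $y=(x-t)/s$ and $\tau=(s^2+2)^{-1/2}$. Completing the square gives
$$\int e^{-\|y\|^2}f(y)\,\Phi(dx)=A\;Ef\big(\tau(Z-s\tau t)\big),\qquad A=(1+2/s^2)^{-d/2}e^{-\tau^2\|t\|^2}. \tag{7}$$
Call $(t,s)$ *admissible* if $\|t\|\le C$ and $c\sqrt d\le s\le C\sqrt d$, for fixed absolute constants. Admissible pairs form a convex set, on which $A\ge c$ and $\tau\asymp d^{-1/2}$. Always $s\tau\le1$.

**Proof of Lemma 3.1.** Let $\rho=\|F-G\|$.

*The Steiner point.* For every distribution $F$, the definition of $O$ gives
$$\|x-x'\|\le O(x,F)+O(x',F). \tag{8}$$
Since $\theta(F)\in K(F)$, it follows that
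$$\|\theta(F)\|\le3\,O(0,F)=3\sup_u|m_u(F)|. \tag{9}$$
On $\mathcal N_\varepsilon$ this is at most $\min\{3,C\varepsilon\}$, by (6).

Put $\eta=\sup_u|m_u(F)-m_u(G)|\le C\rho$. If $\eta=0$, then $K(F)=K(G)$, so assume $\eta>0$. Let $x_G$ minimize $O(\cdot,G)$, with minimum $r$. For $x\in K(F)$ we have $O(x,G)\le2r+3\eta$, and hence $\|x-x_G\|\le3r+3\eta$ by (8). Move $x$ toward $x_G$ by the fraction $3\eta/(r+3\eta)$ of their distance. By convexity the new point lies in $K(G)$, and it is within $9\eta$ of $x$.

By symmetry, the Hausdorff distance between $K(F)$ and $K(G)$ is at most $9\eta$. For any unit vector $e$,
$$e^T\{\theta(F)-\theta(G)\}\le9\eta\,d\int|e^Tu|\,du\le9\eta\sqrt d .$$
Thus $\|\theta(F)-\theta(G)\|\le C\sqrt d\,\rho$.

*The scale.* Since $F\ge\frac23\Phi$, the equation for $\sigma(F)$ forces $1/4\le A\le3/4$ at $(t,s)=(\theta(F),\sigma(F))$. Hence
$$\frac d2\log(1+2/\sigma^2)\le\log4,\qquad \frac{d+9}{\sigma^2}\ge\log\frac43,$$
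which gives $\sigma(F)\asymp\sqrt d$.

Consider $\int e^{-\|y\|^2}F(dx)$ as a function of admissible $(t,s)$. By (7), its derivative in $s$ is
$$\frac2s\int\|y\|^2e^{-\|y\|^2}F(dx)\ \ge\ \frac{4Ad\tau^2}{3s}\ \ge\ \frac c{\sqrt d}.$$
Its gradient in $t$ has norm at most $1/s$, and replacing $F$ by $G$ changes it by at most $\rho$. Therefore $|\sigma(F)-\sigma(G)|\le C\sqrt d\,\rho$.

*The spatial median.* The point $\mu_F$ minimizes $Q_F(x)=\int(\|x-z\|-\|z\|)\,F(dz)$. We have $Q_F(0)=0$ and
$$Q_F(x)\ge\tfrac23(\|x\|-\sqrt d)-\tfrac13\|x\|,$$
so $\|\mu_F\|\le2\sqrt d$. Let $\|x\|\le2\sqrt d$, let $e$ be a unit vector, and let $P$ be the projection onto $e^\perp$. By the Cauchy-Schwarz inequality, the second derivative of $Q_\Phi$ at $x$ along $e$ is
$$E\frac{\|P(x-Z)\|^2}{\|x-Z\|^3}\ \ge\ \frac{(E\|P(x-Z)\|)^2}{E\|x-Z\|^3}\ \ge\ \frac{(E\|PZ\|)^2}{Cd^{3/2}}\ \ge\ \frac c{\sqrt d}.$$
Now $Q_F-\frac23Q_\Phi$ is convex, and $Q_F-Q_G$ is $2\rho$-Lipschitz. Hence
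$$cd^{-1/2}\|\mu_F-\mu_G\|^2\le Q_F(\mu_G)-Q_F(\mu_F)\le2\rho\,\|\mu_F-\mu_G\|,$$
so $\|\mu_F-\mu_G\|\le C\sqrt d\,\rho$.

Finally, the projection of a point onto a ball is Lipschitz, with an absolute constant, in the point, the center, and the radius. Also $\|T-\theta\|\le\alpha\sigma/\sqrt d\le C\alpha$. The assertions about $T$ follow. □

**Proof of Theorem 3.2.** Put $\ell(u)=1/(1+e^u)$ and $\lambda_*=\min\{\lambda,d\}$. Choose the admissible set to contain all pairs $(T(F),\sigma(F))$ with $F\in\mathcal N_{1/3}$. For any admissible $(t,s)$ and any $F\in\mathcal N_\varepsilon$, let $v$ minimize (2) with $y=(x-t)/s$. It is the unique solution of
$$\frac v\lambda=\int y\,e^{-\|y\|^2}\ell(v^Ty)\,F(dx). \tag{10}$$
Put $q=\tau\|v\|$. Under the Gaussian law on the right of (7), $v^Ty=q(\xi-\beta)$, where $\xi\sim N(0,1)$ and $|\beta|\le\|t\|\le C$.

*Step 1: retention.* By (7),
$$\int e^{-\|y\|^2}\ell(v^Ty)\,\Phi(dx)\ge\tfrac12A\,P(\xi\le\beta)\ge c .$$
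This proves (i).

*Step 2: the size of $v$.* Multiplying (10) by $v$,
$$\frac{\|v\|^2}{\lambda}=\int e^{-\|y\|^2}\,(v^Ty)\,\ell(v^Ty)\,F(dx).$$
With $u_-=\max\{-u,0\}$, we have $u\ell(u)\le1-u_-/2$. Hence
$$0\le1-\tfrac13Aq\,E(\xi-\beta)_-,$$
and so $q\le C$. Next use $u\ell(u)\le1$ on the contamination and $u\ell(u)\le u/2$ on the normal part. This gives $\|v\|^2/\lambda\le\varepsilon+q\|t\|/2$. Together these bounds yield
$$\|v\|\le C\sqrt{\lambda_*},\qquad \|v\|\le\sqrt{\lambda\varepsilon}+\tfrac12\lambda\tau\|t\|. \tag{11}$$

*Step 3: curvature.* For a unit vector $e$, the events $|e^T(Z-s\tau t)|\ge1/2$ and $|\xi|\le1$ have probabilities at least $0.6$ and $0.68$. Their intersection has probability at least $0.28$, and on it $|\ell'(q(\xi-\beta))|\ge c$. By (7),
$$\int(e^Ty)^2e^{-\|y\|^2}|\ell'(v^Ty)|\,F(dx)\ge c/d. \tag{12}$$

*Step 4: sensitivity.* Let $F,G\in\mathcal N_\varepsilon$ and $\rho=\|F-G\|$. Interpolate linearly between $(T(F),\sigma(F),F)$ and $(T(G),\sigma(G),G)$, obtaining $(t_a,s_a,F_a)$ for $0\le a\le1$. Steps 2 and 3 apply along the whole path. By the implicit function theorem, the solution $v$ of (10) is continuously differentiable in $a$.

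Let a dot denote differentiation in $a$, with $x$ fixed. Lemma 3.1 gives
$$\|\dot y\|=\|\dot t+y\dot s\|/s\le C\rho\,(1+\|y\|).$$
Differentiating (10), with $\ell$ and $\ell'$ evaluated at $v^Ty$,
$$
\begin{aligned}
\frac{\dot v}\lambda+\int y\,(\dot v^Ty)\,e^{-\|y\|^2}|\ell'|\,dF_a
={}&\int y\,e^{-\|y\|^2}\ell\;d(G-F)+\int\ell\;\partial_a\big(ye^{-\|y\|^2}\big)\,dF_a\\
&-\int y\,(v^T\dot y)\,e^{-\|y\|^2}|\ell'|\,dF_a .
\end{aligned}
$$
The first two terms on the right have norm at most $C\rho$. Define $J\ge0$ by
$$J^2=\frac{\|\dot v\|^2}{\lambda}+\int(\dot v^Ty)^2e^{-\|y\|^2}|\ell'|\,dF_a .$$
Take the inner product of the differentiated equation with $\dot v$, and apply the Cauchy-Schwarz inequality to its last term, with respect to the measure $e^{-\|y\|^2}|\ell'|\,dF_a$. We obtain
$$J^2\le C\rho\,\|\dot v\|+C\rho\,\|v\|\,J .$$
By (12), $\|\dot v\|\le C\sqrt{\lambda_*}\,J$. With (11), this gives $J\le C\rho\sqrt{\lambda_*}$, and therefore
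$$\|\dot v\|\le C\lambda_*\rho. \tag{13}$$
For every $x$, it follows that
$$\big|\partial_a\{e^{-\|y\|^2}\ell(v^Ty)\}\big|\le e^{-\|y\|^2}\big(2\|y\|\|\dot y\|+\|\dot v\|\|y\|+\|v\|\|\dot y\|\big)\le C\lambda_*\rho .$$
Integration over $a$ proves (ii).

*Step 5: bias.* By (10),
$$L(F)=T(F)+\frac{\sigma(F)\,v(F)}{\lambda\int D_{\lambda,\alpha}(x,F)\,F(dx)}. \tag{14}$$
On $\mathcal N_\varepsilon$ the integral is at least $2\kappa_1/3$. Since $v(\Phi)=0$ and $\|F-\Phi\|\le\varepsilon$, (13) gives $\|v(F)\|\le C\lambda_*\varepsilon$. Combining this with (11) and Lemma 3.1,
$$B(\varepsilon)\le C\Big(\varepsilon+\alpha+\min\Big\{\frac{\lambda_*}{\lambda}\,\varepsilon\sqrt d,\ \sqrt{\frac{\varepsilon d}{\lambda}}\Big\}\Big).$$
This implies (iii) and (iv). □

**Proof of Theorem 3.3.** For the upper bounds, use Theorem 3.2 with $\alpha=0$. Take $\lambda=\Lambda/C_1$ for (i) and (ii), noting that $\varepsilon\le Cb$ in the range of (ii). Take $\lambda=d^{3/2}$ for (iii).

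Theorem 2.1(i) gives $B^*\ge cb-1$, and hence the lower bound in (i).

For (ii), first suppose $\varepsilon\Lambda\le\kappa_1/2$. Then $\Lambda^2\le c_1(\Lambda\sqrt d+d)$, so $\Lambda\le2\sqrt{c_1d}$ when $c_1\le1$. For $c_1$ small enough, Theorem 2.1(ii) gives
$$B^*\ge\varepsilon\big(\kappa_1\sqrt d/2-3\Lambda\big)\ge\kappa_1\varepsilon\sqrt d/4\ge\kappa_1b/4 .$$
Now suppose $\varepsilon\Lambda>\kappa_1/2$, and put $r=\varepsilon d/\Lambda$. Then
$$b^2\ge\kappa_1r/3,\qquad 1/c_1\le\sqrt{2r/\kappa_1}+r .$$
For $c_1$ small enough, $b$ is thus so large that $cb-1\ge cb/2$.

The lower bound in (iii) is the classical two-point argument (Huber, 1964), and it holds for every $\Lambda$. If $\|\mu\|=\varepsilon$, the measure $(1-\varepsilon)\max\{\Phi,N(\mu,I_d)\}$ has mass at most 1. Some $F$ is therefore an $\varepsilon$-contamination of both normal laws. Translation equivariance gives
$$2B(\varepsilon)\ge\|L(F)\|+\|L(F)-\mu\|\ge\varepsilon. \qquad\square$$

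**Proof of Theorem 3.4.** Halfspaces form a Vapnik-Chervonenkis class, so $\sup_u|m_u(F_n)|=O_p(n^{-1/2})$. By (9), $\theta(F_n)=O_p(n^{-1/2})$. The scale equation is monotone in $\sigma$, and its population version has a positive derivative at the root $\sigma_0$. Hence $\sigma(F_n)=\sigma_0+O_p(n^{-1/2})$.

The Bahadur representation of the spatial median (Chaudhuri, 1996) reads, at $\Phi$,
$$\mu_{F_n}=\bar\psi_1+o_p(n^{-1/2}),$$
where a bar denotes the sample average. Since $\alpha>0$, we have $T(F_n)=\mu_{F_n}$ with probability tending to 1. The gradient of (2) at $v=0$ is $O_p(n^{-1/2})$, so strong convexity gives $v(F_n)=O_p(n^{-1/2})$.

Expand the right side of (10) about $(v,t,s)=(0,0,\sigma_0)$. Near this point, the integrand has first and second derivatives bounded uniformly in $x$. At this point $A=1/2$, and by (7) the expected derivatives in $v$, $t$, and $s$ are $-\tau^2I_d/8$, $-\sigma_0\tau^2I_d/4$, and $0$. Since $\sigma_0^2\tau^2=2^{-2/d}$,
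$$\Big(\frac1\lambda+\frac{\tau^2}8\Big)v(F_n)=\frac{\sigma_0\tau^2}{4}\,(\bar\psi_2-\bar\psi_1)+o_p(n^{-1/2}).$$
The integral in (14) tends in probability to $1/4$. The stated expansion follows, with
$$p=\frac{2^{-2/d}}{1+\lambda\tau^2/8}.$$

By spherical symmetry, $\psi_j(Z)$ has mean zero and covariance $V_jI_d$, and the limit covariance is $VI_d$. By convexity, $V\le\max\{V_1,V_2\}$. Since $\mathrm{Var}\|Z\|\le1$,
$$1/V_1=(E\|Z\|)^2/d\ge1-1/d .$$
Direct integration gives $V_2=2^{2+4/d}(1+4/\sigma_0^2)^{-1-d/2}$. By Bernoulli's inequality,
$$\frac1{V_2}=\big[1-(1-2^{-2/d})^2\big]^{1+d/2}\ \ge\ 1-\Big(1+\frac d2\Big)\Big(\frac{2\log2}{d}\Big)^2\ \ge\ 1-\frac2d. \qquad\square$$
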